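# Strategic clustering can take doubly exponential time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

If the nodes of a graph start in random clusters, and in each round a random subset of the dissatisfied ones move, do they reach an equilibrium? And how long can this take? Stoica and Papadimitriou use this process to compare node utilities, and in their experiments it always stops within about twenty rounds. We determine its worst case for two clusters and exact pure Nash equilibria. For every $\delta>0$ there are arbitrarily large $n$-node graphs on which, with probability at least $1-\delta$, the process converges, but only after $2^{2^{\Omega_\delta(n)}}$ rounds. This is optimal up to the constant in the top exponent. On other graphs, with probability at least $1-\delta$, it never converges, and telling convergence from non-convergence is PSPACE-hard. Our graphs are unweighted, undirected and of diameter two. The same graphs work for the closeness utility, the modified fractional utility, and every other positive weighting of distances.

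## 1 INTRODUCTION

When the nodes of a graph choose their own clusters, the resulting clustering depends on their utility. Stoica and Papadimitriou [13] propose to judge a utility by the conductance of the Nash equilibria it produces. On this basis they compare their *closeness* utility with the *modified fractional* utility (mfu).

Such a comparison needs a way to sample equilibria. Theirs is to start from a random clustering and, in each round, to carry out a uniformly random subset of the pending defections. They note that cycles are possible in principle, but report convergence in every one of thousands of runs, after 10 to 20 rounds.

There are reasons to hope for a theorem behind this observation. An equilibrium always exists, since all nodes can share a cluster. The random subsets break the oscillations caused by simultaneous moves, and the random start should avoid contrived configurations. The process also resembles majority dynamics on an undirected graph, which has a potential function. We show that no such theorem holds for general graphs, and that the trivial upper bound on the convergence time is essentially the truth.

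### 1.1 Our contributions

Unless we say otherwise, there are two clusters, the start is uniformly random, and $\delta>0$ is an arbitrarily small constant.

*A tight bound on the convergence time.* Counting clusterings shows that runs which converge contribute at most $2^{2^{O(n)}}$ to the expected time. We construct graphs on which, with probability at least $1-\delta$, the time is finite and at least $2^{2^{\Omega_\delta(n)}}$.

*Non-convergence and hardness.* On other graphs the process is trapped forever with probability at least $1-\delta$, although an equilibrium of conductance at most $\delta$ exists. It is PSPACE-hard to predict whether the process converges. Even when it converges with probability at least $1-\delta$, it is PSPACE-hard to predict whether two given nodes end up together.

*Computing with undirected edges.* A node of small degree is attracted by its neighbors, while a node of nearly full degree is repelled by its non-neighbors. This asymmetry suffices to run any program on Boolean variables, with a constant number of nodes per instruction and per bit, regardless of the order of moves.

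*Using the random start.* We surround the program with a graph, larger by a factor depending only on $\delta$, that drives a random clustering into the program's exact initial state. The constant overhead in both steps is what makes the time bound tight.

For more than two clusters we obtain the lower bounds from a specified start.

## 2 RELATED WORK

The modified fractional utility goes back to Olsen [11]. Improvement cycles are discussed for it in [9], and for closeness in [13]. A cycle alone does not prevent a randomized process from converging. Bilò [1] gives an inescapable cycle, from a chosen start, in simple fractional hedonic games, where a node counts itself in the denominator. His example, like ours, has a few nodes moving between two fixed groups. Hardness of convergence in hedonic games is studied in [3, 14]. In particular, Zech and Bullinger [14] prove NP- and coNP-hardness for modified fractional games with general valuations and a chosen start.

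The closest time bound we know is due to Penna and Viennot [12]. They study the same independent activations in coordination games on graphs, and prove a singly exponential lower bound from a chosen start. PSPACE-hardness of best-response dynamics is known for graphical games [5], for weighted congestion games and other classes [8], and for synchronous majority dynamics on directed graphs [4]. Those reductions can choose payoffs, weights or directions, together with the initial state. Here we choose only an undirected graph. For contrast, synchronous threshold networks with symmetric weights have period at most two [7].

We borrow two classical ideas. Representing a bit by two nodes, and letting each step wait for the completion of the previous one, come from the theory of asynchronous circuits, which began with [10]. Obtaining doubly exponential time by waiting for an exponentially long run of coin tosses is familiar from space-bounded probabilistic computation [6].

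## 3 CLUSTERING GAMES AND THE RANDOMIZED DYNAMICS

Let $G=(V,E)$ be a connected, unweighted, undirected graph with $n$ nodes. A *weighting* is a positive function $w$ on the positive integers with $w(1)=1$. The utility of node $v$ in a cluster $C\ni v$ is
$$\frac{\deg_C(v)}{\sum_{u\in C-v}w(\mathrm{dist}_G(v,u))},$$
or zero if $C=\{v\}$. Closeness is the case $w(d)=d$, and mfu is the case $w\equiv1$.

Each node chooses one of $k$ clusters. A node is *unhappy* if it can strictly gain by moving, and an *equilibrium* is a clustering with no unhappy node. In each round of the *randomized dynamics*, every unhappy node independently, with probability $1/2$, moves to a best cluster, breaking ties uniformly. Let $T\le\infty$ be the number of rounds until an equilibrium is reached. The *conductance* of a bipartition is the number of cut edges divided by the smaller of the two degree sums.

**Theorem 3.1.** *Fix $\delta\in(0,1/2)$. Let $k=2$, and let the initial clustering be uniformly random. The following hold on graphs of diameter two, for all weightings simultaneously.*

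*(a) There are arbitrarily large graphs that have an equilibrium of conductance at most $\delta$ and satisfy $\Pr[T=\infty]\ge1-\delta$.*

*(b) For some $c=c(\delta)>0$ there are arbitrarily large graphs with*
$$\Pr\big[\,2^{2^{cn}}<T<\infty\,\big]\ge1-\delta .$$

*(c) It is PSPACE-hard to distinguish $\Pr[T<\infty]\ge1-\delta$ from $\Pr[T<\infty]\le\delta$, and deciding whether $\Pr[T<\infty]>1/2$ is PSPACE-complete. Given two nodes, it is also PSPACE-hard to distinguish whether, with probability at least $1-\delta$, the dynamics converges with the two together or converges with the two apart.*

The proof occupies Sections 4–6. First we note that (b) cannot be improved, except for the value of $c$.

**Proposition 3.1.** *For every graph, weighting, initial clustering and fixed $k$, we have $\mathbb E[T\cdot\mathbf 1_{T<\infty}]\le 2^{2^{O(n)}}$.*

*Proof.* There are $S=k^n$ clusterings, and every possible transition has probability at least $(2k)^{-n}$. So whenever an equilibrium is reachable, one is reached within $S$ rounds with probability at least $\pi=(2k)^{-nS}$. Hence $\Pr[jS<T<\infty]\le(1-\pi)^j$, and the expectation is at most $S/\pi$. □

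For $k=2$, call the clusters *on* and *off*. Write $x_u=1$ if $u$ is on and $x_u=0$ otherwise. Put $\sigma_u=2x_u-1$ and $\sigma(S)=\sum_{u\in S}\sigma_u$. Let $A$ be the adjacency matrix and $\beta_v=\deg(v)/(n-1)$. The *field* at $v$ is
$$F_v(x)=\sum_{u\ne v}(A_{vu}-\beta_v)x_u=\tfrac12\sum_{u\ne v}(A_{vu}-\beta_v)\sigma_u .\tag{1}$$

**Lemma 3.1.** *On a graph of diameter two, all weightings induce the same preferences. If $k=2$ and both clusters contain a node other than $v$, then $v$ strictly prefers on when $F_v>0$, and off when $F_v<0$.*

*Proof.* If $\mu$ is the mfu of $v$ in a cluster, its utility there is $\mu/(\mu+w(2)(1-\mu))$, which is strictly increasing in $\mu$. Now let $n_1$ of the other nodes be on, and let $d_1$ of these be neighbors of $v$. The difference
$$\frac{d_1}{n_1}-\frac{\deg(v)-d_1}{n-1-n_1}$$
has the sign of $d_1-\beta_vn_1=F_v$. □

## 4 PROGRAMS AS THRESHOLD MACHINES

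We first work in an idealized model, suggested by the cases $\beta_v\approx0$ and $\beta_v\approx1$ of (1).

A *machine* is an undirected graph on $m$ nodes with an initial state $x^0\in\{0,1\}^m$. Each node is *light* or *heavy* and has an integer threshold $0\le\tau_v\le m$. Define
$$\varphi_v=\begin{cases}\#\{\text{neighbors of }v\text{ that are on}\}-\tau_v+\frac12&\text{if }v\text{ is light},\\[2pt] \tau_v+\frac12-\#\{\text{non-neighbors of }v\text{ that are on}\}&\text{if }v\text{ is heavy}.\end{cases}$$
A node is not counted as its own non-neighbor. Node $v$ *wants* to be on if $\varphi_v>0$, and off otherwise. It is unhappy if it is not in the state it wants.

A state is *stable* if no node is unhappy. It is *reachable* if it arises from $x^0$ by repeatedly switching sets of unhappy nodes. The randomized dynamics is defined as before. A machine is *tame* if:

- **(T1)** The state $x^0$ is not stable, and every unhappy node in it is heavy, is off, and has $\varphi_v=1/2$.
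- **(T2)** In every reachable state, the number of nodes that are on is within $12$ of its initial value.

### 4.1 Running a program

A *program* has $M$ bits, each with two literals $u,\bar u$, and finitely many instructions. Each instruction is a *skip*, a $\mathrm{test}(u)$ or a $\mathrm{clear}(u)$. An instruction has no successor, or one successor that is not a test, or two successors $\mathrm{test}(u)$ and $\mathrm{test}(\bar u)$. In the last case, control passes to the test whose literal is **false**.

The instruction $\mathrm{clear}(u)$ makes $u$ false and $\bar u$ true. We require that, in the run from the given initial instruction and bits, it is executed only when $u$ is true. Testing first lets us express arbitrary assignments.

We assume the following normal form:

- Every successor arc has a skip at one or both ends.
- There are no loops, opposite arcs, or triangles in any orientation.
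- The initial instruction is a skip with a successor, and every halting instruction is a skip.

To achieve this, prepend a skip and follow every instruction by three new skips, the last of which inherits its successors.

The machine of a program has the following nodes.

- Each literal is a heavy *memory node* with threshold $0$.
- Each instruction $e$ has a set $H_e=\{h_e^1,h_e^2\}$ of heavy nodes, with a third node $h_e^3$ if $e$ is a clear. Their threshold is $3$.
- Each instruction $e$ also has a set $L_e=\{\ell_e^1,\ell_e^2\}$ of light nodes with threshold $M+|H_e|$.

Put $S_e=H_e\cup L_e$. The edges are as follows.

- Each $H_e$ is a clique and is completely joined to $L_e$.
- For each arc $d\to e$ and $i=1,2$:
  - if neither is a clear, add $\ell_d^ih_e^i$;
  - if $e$ is a clear, add $h_d^ih_e^i$ and $\ell_d^ih_e^3$;
  - if $d$ is a clear, join $\ell_d^i$ to all of $H_e$.
- A memory node $u$ is adjacent to all other nodes except $\bar u$, the sets $H_e$ with $e=\mathrm{test}(u)$, and the sets $\{h_e^3\}\cup L_e$ with $e=\mathrm{clear}(u)$.

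Inspection of the three kinds of arc $d\to e$ gives:

- **(F1)** Each node of $H_e$ has exactly three non-neighbors in $S_d$, except $h_e^3$, which has two.
- **(F2)** Each node of $H_d$ has exactly four non-neighbors in $S_e$, including both nodes of $L_e$.
- **(F3)** Each node of $L_d$ has exactly $|H_d|-1$ neighbors in $S_e$. The nodes of $L_e$ have none in $S_d$.

Let $[d]$ be the state in which the nodes that are on are $S_d$ and the literals that are true just after $d$ is executed. The machine starts in this state for the initial instruction.

**Lemma 4.1.** *Suppose the program executes $e$ immediately after $d$. From $[d]$, whichever unhappy nodes are switched, the machine moves to $[e]$ through four consecutive stages:*

1. *$H_e$ switches on. If $e=\mathrm{clear}(u)$, then in this stage $u$ also switches off once $h_e^3$ is on, and $\bar u$ switches on once $u$ is off.*
2. *$L_e$ switches on.*
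3. *$H_d$ switches off.*
4. *$L_d$ switches off.*

*At each moment, the unhappy nodes are exactly those due to switch in the current stage. If $d$ has no successor, then $[d]$ is stable. The machine is tame.*

*Proof.* We check what each node wants in each of the states described. In stages 1–2, all of $S_d$ is on. In stages 3–4, all of $S_e$ and at least one node of $S_d$ are on. Exactly $M$ memory nodes are on, except in the middle of a clear, when $M-1$ are on and $h_e^3$ is on.

*Memory.* At most one of $d,e$ has a literal. That literal is false throughout, except at the beginning of stage 1 when $e=\mathrm{clear}(u)$. Apart from this case, a true literal has no non-neighbor on, and a false literal has its partner on, so neither is unhappy. In the exceptional case, $u$ wants to be off exactly from the time $h_e^3$ is on. Its partner wants to be on exactly from the time $u$ is off.

*Nodes of $S_e$.* By (F1), a node of $H_e$ has at most three non-neighbors on, counting $u$ in the case of $h_e^3$. So it wants to be on throughout. A node of $L_e$ meets its threshold exactly when all of $H_e$ and $M$ of its memory neighbors are on. This happens exactly when stage 1 is complete, since for $e=\mathrm{clear}(u)$ the node is adjacent to $\bar u$ but not to $u$.

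*Nodes of $S_d$.* By (F2), the nodes of $H_d$ want to be off exactly when stage 2 is complete. A node of $L_d$ meets its threshold in stages 1–2, because if a memory node is missing, its neighbor $h_e^3$ makes up for it. In stages 3–4, by (F3), it has $M+|H_d|-1$ neighbors on outside $H_d$. So it wants to be off exactly when all of $H_d$ is off.

*Nodes of $S_g$ with $g\ne d,e$.* The instruction $g$ shares an arc with at most one of $d,e$. By (F3), a node of $L_g$ has at most $M+|H_g|-1$ neighbors on, and so wants to be off.

For $H_g$, let $f=d$ in stages 1–2 and $f=e$ in stages 3–4. Unless $f\to g$ is an arc, every node of $H_g$ has at least four non-neighbors in $S_f$, by (F2) or because there are no edges between $S_f$ and $S_g$. Two cases remain.

- If $f=d$ and $d\to g$, then $g$ is the test whose literal is true. That literal and (F1) give four non-neighbors that are on.
- If $f=e$ and $e\to g$, then (F1) gives three. For $h_g^3$ the third is its literal, which is true because $g$ is executed next. A node of $S_d$ gives a fourth.

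So $H_g$ wants to be off.

The same counts show that $[d]$ is stable when $d$ has no successor. Condition (T1) follows from (F1). Condition (T2) holds because between $M+4$ and $M+9$ nodes are always on. □

### 4.2 A doubly exponential wait

A halting program runs for at most exponentially many steps. To go further, we add a node that the program does not wait for. The machine will stop only if this node is unhappy during an entire exponentially long computation and is never selected to move.

**Lemma 4.2.** *For every $M\ge1$ there is a tame machine with $\Theta(M)$ nodes whose randomized dynamics reaches a stable state almost surely, but does so within $t$ rounds with probability at most $t\,2^{-2^M}$.*

*Proof.* Take a program that repeats the following forever. It executes four skips $a_1\to a_2\to a_3\to a_4$, and then increments an $M$-bit counter from zero until it overflows back to zero. This needs $\Theta(M)$ instructions, and each lap executes at least $2^M$ of them between $a_4$ and $a_1$. Start at $[a_3]$.

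Add seven light nodes: a *flag* $y$, a set $I$ of four nodes, and a set $J$ of two. All are adjacent to all memory nodes. Their other neighbors and their thresholds are:

| Node | Other neighbors | Threshold |
|---|---|---|
| $y$ | $I$, $J$, and every $H_e$ with $e\ne a_2$ | $M+6$ |
| each node of $I$ | $y$ and $S_{a_1}$ | $M+5$ |
| each node of $J$ | $y$ and $H_{a_3}\cup H_{a_4}$ | $M+4$ |

In the states of Lemma 4.1, at most $M$ memory nodes and at most five heavy instruction nodes are on. Therefore:

- $y$ wants to be on only if some node of $I\cup J$ is on;
- $I$ wants to be on only if $y$ and all of $S_{a_1}$ are on;
- $J$ wants to be on only if both $H_{a_3}$ and $H_{a_4}$ have a node on.

We claim that the old nodes always follow the stages of Lemma 4.1, and that the following invariants hold.

1. If a node of $I$ is on, then all of $S_{a_1}$ is on and all of $H_{a_2}$ is off.
2. If a node of $J$ is on, then in the current lap the old nodes have left $[a_3]$ and have not yet left $[a_4]$.
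3. If $y$ is on, then all of $H_{a_2}$ is off.

Assume this for the current state, and consider the effect of the new nodes on the old ones. The set $I$ raises $\varphi$ on $L_{a_1}$, which by invariant 1 wants to be on anyway. All other effects lower $\varphi$ at heavy instruction nodes: $I$ does so outside $H_{a_1}$, $J$ outside $H_{a_3}\cup H_{a_4}$, and $y$ on $H_{a_2}$. By the invariants, the affected nodes want to be off anyway, with two exceptions:

- at $[a_1]$, stage 1 waits until $y$ and $I$ are off;
- at $[a_4]$, stage 1 waits until $J$ is off.

So the old nodes follow the stages for one more round.

If a node of $I$ is on or is switching on, then $S_{a_1}$ is on, and $H_{a_2}$ is off and is kept off by $I$ or by $y$. This preserves invariant 1. A node of $J$ switches on only between $[a_3]$ and $[a_4]$, and it blocks the departure from $[a_4]$. This preserves invariant 2. If $y$ is on, it keeps $H_{a_2}$ off. If $y$ is switching on, then a node of $I\cup J$ is on, and again $H_{a_2}$ is off and stays off. This preserves invariant 3 and proves the claim. Tameness follows, since between $M+4$ and $M+16$ nodes are on.

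At $[a_4]$, the set $J$ wants to be off. At $[a_1]$ with $y$ off, the set $I$ wants to be off. Hence a reachable stable state must have the old nodes at $[a_1]$ and $y$ on. Conversely, the state $[a_1]$ with $y$ and all of $I$ on, and $J$ off, is stable.

This stable state can be reached from every reachable state. Advance the old nodes, switching $J$ off at $[a_4]$ when necessary. If $y$ is on at $[a_1]$, switch $I$ on and stop. Otherwise switch $I$ off and continue until all of $H_{a_3}\cup H_{a_4}$ is on. Then switch on $J$, then $y$, and advance to $[a_1]$ without moving $y$. Since the Markov chain is finite, it stabilizes almost surely.

Finally, consider the part of a lap from leaving $[a_4]$ until all of $S_{a_1}$ is on. It lasts at least $2^M$ rounds. Throughout it $I\cup J$ is off, so $y$ wants to be off. Whatever the past, $y$ is on at the end with probability at most $2^{-2^M}$. If $y$ is then off, all seven new nodes stay off until $[a_1]$ has been left, and the lap does not end in a stable state. A union bound over the first $t$ laps completes the proof. □

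## 5 FROM A RANDOM CLUSTERING TO THE INITIAL STATE

We now realize any tame machine inside a two-cluster game.

**Theorem 5.1.** *Fix $\delta>0$. Given a tame machine with $m$ nodes, one can construct in polynomial time a graph of diameter two with $O_\delta(m)$ nodes, consisting of the machine and a* frame*. Each frame node has a* target*, on or off.*

*From a uniformly random start, with probability at least $1-\delta$, the dynamics reaches a clustering with the following properties, for one of the two ways of naming the clusters. The machine is in state $x^0$. From then on, whichever unhappy nodes move, a machine node is unhappy in the game exactly when it is unhappy in the machine, and a frame node is unhappy exactly when it is not at its target.*

The frame contains two large cliques, which separate and thereby name the clusters. It also contains two *reset sets*, which are first driven away from their targets. While they return, they force every machine node to its initial value.

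*Proof.* Let $r$ be a large power of two, and let $K$ be a much larger multiple of $2^r$. Both will depend only on $\delta$. Asymptotic notation refers to $K\to\infty$ with $r$ fixed, uniformly over machines. For random quantities it is meant in probability. Put
$$\gamma=2^{-r},\qquad \eta=\frac{\gamma}{8r},\qquad b=r^2Km,\qquad s=K^2m,\qquad N=K^3m .$$

**The frame.** Take two cliques $P,Q$ of size $N$, joined by a perfect matching. Inside $P$, choose disjoint sets $P_1,\dots,P_r$ of size $s$, a further set $B_P$ of size $2b$, and a further node $p$. Inside $Q$, choose disjoint sets $Q'$ of size $(r-\gamma)s$ and $B_Q$ of size $2b$, and a further node $q$. Add the following independent sets:

- $U_1,\dots,U_r$ of size $s$, with $U_j$ completely joined to $P_j$; write $U=\bigcup_jU_j$;
- $R^+$ of size $Km$, completely joined to $U\cup Q'$;
- $R^-$ of size $b$, completely joined to $P\cup(Q\setminus Q')$.

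The target is on for $P\cup U\cup R^+$, and off for $Q\cup R^-$.

Join $p$ and $q$ to every node outside $P\cup Q$, including the machine nodes. These edges and the matching make the diameter two. We have $n=(2+o(1))N$.

Let $z$ be the clustering with the frame at its targets and the machine at $x^0$. A node is *wrong* in a clustering if it differs from $z$.

**Attaching the machine.** Keep the machine's own edges, and join every heavy node to the whole frame. To *toggle* a pair of nodes is to change whether it is an edge. For each machine node $v$, toggle all pairs between $v$ and one reset set $R_v$, chosen as follows:

| | $x_v^0=1$ | $x_v^0=0$ |
|---|---|---|
| $v$ light | $R^-$ | $R^+$ |
| $v$ heavy | $R^+$ | $R^-$ |

Next we set the threshold of $v$. Let $\rho_v=\frac12+o(1)$ be the fraction of the other nodes that are on in $z$. It does not depend on the edges, and
$$F_v(z)=\sum_{u\sim v}(z_u-\rho_v)=-\sum_{u\not\sim v,\ u\ne v}(z_u-\rho_v).$$
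One of these two sums has at most $b+m+2$ terms, so $|F_v(z)|\le(\frac12+o(1))b$. Also $|\varphi_v(x^0)|\le m+\frac12=o(b)$.

Toggling a pair between $v$ and $B_P$ changes $F_v(z)$ by $\frac12+o(1)$ in one direction. Toggling a pair between $v$ and $B_Q$ changes it by $\frac12+o(1)$ in the other. So at most $2b$ toggles achieve
$$|F_v(z)-\varphi_v(x^0)|\le0.3 .$$
Do this for each $v$. The toggles for one machine node do not affect the field of another. This completes the graph.

A light node now has at most $4b$ neighbors, and a heavy node has at most $4b$ non-neighbors. Put $\varepsilon=4b/(n-1)$, and take $K$ large enough that $\varepsilon\le1/100$. With $\beta_v^\circ=0$ for light nodes and $\beta_v^\circ=1$ for heavy nodes, we have $|\beta_v-\beta_v^\circ|\le\varepsilon$.

For a clustering $x$, define:

- $Y^+,Y^-$: the numbers of wrong nodes in $R^+,R^-$, with $Y_v$ the number in $R_v$;
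- $X$: the number of wrong nodes in $B_P\cup B_Q\cup\{p,q\}$, plus $\varepsilon$ times the number of wrong frame nodes outside $R^+$;
- $W$: the number of wrong machine nodes;
- $\Delta\le W$: the absolute difference between the numbers of machine nodes on in $x$ and in $x^0$.

Let $\zeta_v=2x_v^0-1$. By (1),
$$F_v(x)-F_v(z)=\sum_{u\ne v}(A_{vu}-\beta_v^\circ)(x_u-z_u)+(\beta_v^\circ-\beta_v)\sum_{u\ne v}(x_u-z_u).$$
In the first sum, the machine contributes $\varphi_v(x)-\varphi_v(x^0)$. By the table, $R_v$ contributes $\zeta_vY_v$. The only other nonzero terms come from $B_P\cup B_Q\cup\{p,q\}$. Hence every machine node satisfies
$$|F_v(x)-\varphi_v(x)-\zeta_vY_v|\le0.3+X+\varepsilon(Y^++\Delta+1).\tag{2}$$

**Fields in the frame.** Put
$$\Phi=\sigma(U\cup Q')-\frac{(2r-\gamma)s}{n}\,\sigma(V).$$
Up to $o(s)$ nodes, $U\cup Q'$ is the neighborhood of a node of $R^+$ and the non-neighborhood of a node of $R^-$. In every clustering, (1) gives
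$$2F_v=\begin{cases}\frac12(\sigma(P)-\sigma(Q))+o(N)&v\in P,\\ \frac12(\sigma(Q)-\sigma(P))+o(N)&v\in Q,\\ \sigma(P_j)-\frac sn\sigma(V)+o(s)&v\in U_j,\\ \pm\Phi+o(s)&v\in R^\pm .\end{cases}\tag{3}$$

Call a clustering *settled* if each of the sets $P,Q,P_j,Q',B_P,B_Q,U_j$ has at most an $\eta$ fraction of wrong nodes. In a settled clustering, $|\sigma(V)|\le(\eta+o(1))n$, and so
$$\Phi\ge(\gamma-6r\eta-o(1))s=(\gamma/4-o(1))s .$$
By (3), every frame node then strictly prefers its target. Thus a settled clustering remains settled forever, and $X,Y^+,Y^-$ never increase.

**Lemma 5.1.** *Let $t_1=r+\log_2r+4$. With probability at least $1-2^{-r}-o(1)$, after suitably naming the clusters, the clustering at time $t_1$ is settled and at least a $1/(20r)$ fraction of each reset set is wrong.*

To prove the lemma, start at time zero, when the $\sigma_u$ are independent uniform signs. Here we need sharper errors than those in (3).

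For $v\in P$, the difference $2F_v-\frac12(\sigma(P)-\sigma(Q))$ is a linear form in these signs. It has $O(s)$ coefficients of size $O(1)$, and the rest have size $O(s/N)$. Its variance is therefore $O(s)=o(N)$. The same holds for $Q$, with the sign reversed. For $v\in U_j$, the difference $2F_v-\sigma(P_j)$ has variance $O(s^2/n+Km)=o(s)$.

Name the clusters so that $\sigma(P)\ge\sigma(Q)$. By Chebyshev's inequality and the central limit theorem, each of the following holds with probability $1-o(1)$:

- a given node of $P$ prefers on;
- a given node of $Q$ prefers off;
- a given node of $U_j$ follows the sign of $\sigma(P_j)$.

By Markov's inequality, all but an $o(1)$ fraction of each set in the definition of "settled" have these preferences.

The sets $P_j$ are disjoint and have total size $o(N)$. So the signs of the $\sigma(P_j)$ are asymptotically independent and uniform, even after the naming. With probability $1-2^{-r}-o(1)$, the number $\nu$ of negative ones is at least one.

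Suppose that all but an $o(1)$ fraction of a set of at least $K$ nodes prefer the sign $\zeta$. By Chebyshev's inequality, one round changes the average $\mu$ of $\sigma$ on that set to $(\mu+\zeta)/2+o(1)$. Induction now gives the following averages for $1\le t\le t_1$, up to $o(1)$:

| Set | Average of $\sigma$ at time $t$ |
|---|---|
| $P,\ P_j,\ B_P$ | $1-2^{-t}$ |
| $Q,\ Q',\ B_Q$ | $-(1-2^{-t})$ |
| $U_j$, if initially $\sigma(P_j)>0$ | $1-2^{-t}$ |
| $U_j$, if initially $\sigma(P_j)<0$ | $1-3\cdot2^{-t}$ |

Indeed, these values give $\sigma(V)=o(n)$, so by (3) all of $P\cup Q\cup U$ prefer their targets from time one on. Since $2^{-t_1}=\eta/2$, every wrong fraction in the table is at most $3\eta/4+o(1)$ at time $t_1$. The clustering is then settled.

At the earlier time $t=r$, the table gives
$$\Phi/s=\gamma(1-\gamma)-2\nu\gamma+o(1)\le-\gamma+o(1).$$
So every node of both reset sets prefers the wrong cluster, and at least a $\frac12-o(1)$ fraction of each is wrong at time $r+1$. In any round, a wrong node stays wrong if its coin tells it not to move. At time $t_1$ the wrong fraction is therefore at least $2^{r-t_1}-o(1)=1/(16r)-o(1)$. This proves the lemma.

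**The reset.** To continue the proof of the theorem, condition on a clustering at time $t_1$ as in the lemma. Consider an auxiliary process started there. In each round, every wrong node, of the frame or of the machine, is corrected independently with probability $1/2$, and no other node moves. We show that the true dynamics is likely to agree with this process until $Y^-=0$.

If $Y'$ is binomial with parameters $Y$ and $1/2$, then
$$\mathbb E\,\frac1{Y'+1}=\frac{2(1-2^{-Y-1})}{Y+1}\le\frac2{Y+1}.$$
The quantities $X+W$ and $Y^+$ depend on disjoint sets of nodes, as do $Y^+$ and $Y^-$. Each of them halves in expectation in every round. Hence
$$\frac{X+W}{Y^++1}\qquad\text{and}\qquad\frac{Y^+}{Y^-+1}$$
are nonnegative supermartingales in the auxiliary process.

At time $t_1$,
$$X+W\le m+2+4\eta b+\varepsilon(2\eta N+o(N))\le9\eta b,$$
while $b/(20r^3)\le Y^+\le b/r^2$ and $Y^-\ge b/(20r)$. A nonnegative supermartingale with initial value $Z_0$ ever reaches $\lambda$ with probability at most $Z_0/\lambda$. So, except with probability $450r^22^{-r}+20/r$, at all times
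$$X+W<\frac{Y^++1}{20}\qquad\text{and}\qquad Y^+\le Y^-.\tag{4}$$

Consider a settled clustering that satisfies (4) and has $Y^-\ge1$. Then $\Delta\le W\le Y^+$, and $|\varphi_v(x)-\varphi_v(x^0)|\le W$. So (2) gives
$$\zeta_vF_v(x)>\zeta_v\varphi_v(x^0)+Y_v-0.3-\frac{Y^++1}{10}.$$
There are two cases.

- If $v$ is not unhappy in $x^0$, then $\zeta_v\varphi_v(x^0)\ge\frac12$ and $Y_v\ge Y^+$. The right side is positive.
- If $v$ is unhappy in $x^0$, then by (T1) we have $\zeta_v\varphi_v(x^0)=-\frac12$ and $R_v=R^-$. With $Y=\max(1,Y^+)\le Y^-$, the right side is at least $-0.8+Y-0.2Y\ge0$.

In both cases, $v$ strictly prefers its initial value. The frame nodes prefer their targets. Thus, if the two processes use the same coins, on the event (4) they agree up to the first time at which $Y^-=0$. This time is almost surely finite. At that time, (4) gives $Y^+=0$, $W=0$ and $X<1/20$.

**After the reset.** In any settled clustering with $Y^+=Y^-=0$, $X<1/20$ and $\Delta\le12$, inequality (2) gives
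$$|F_v-\varphi_v|<0.35+13\varepsilon<\tfrac12 .\tag{5}$$
Since $|\varphi_v|\ge\frac12$, each machine node then has the same preference in the game as in the machine. The conditions on the frame persist. By induction and (T2), the machine stays within its reachable states and $\Delta\le12$ persists too.

The total failure probability is at most $2^{-r}+450r^22^{-r}+20/r+o(1)$. Choose $r$, and then $K$, to make it less than $\delta$. □

## 6 THE LOWER BOUNDS

*Proof of Theorem 3.1.* Apply the Markov property at the first time the dynamics reaches a clustering as in Theorem 5.1. No equilibrium has occurred earlier, because equilibria are absorbing and $x^0$ is not stable. From that time on, the machine runs its own randomized dynamics, and the frame almost surely reaches its targets. So, with probability at least $1-\delta$, the time $T$ is at least the machine's stabilization time, and is finite exactly when that time is finite.

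For (a), take a program consisting of a cycle of four skips and one isolated skip $e$, and start on the cycle. By Lemma 4.1, no stable state is reachable. The state $[e]$ is stable, so by (5) it forms an equilibrium together with the frame at its targets. In this equilibrium, every cut edge is a matching edge or has an end among the $o(N)$ nodes outside $P\cup Q$. Both sides have degree sum at least $N(N-1)$, so the conductance is $o(1)$. Increasing $K$ gives arbitrarily large examples.

For (b), apply Theorem 5.1 with $\delta/2$ to the machine of Lemma 4.2. Then $n=\Theta_\delta(M)$. The machine stabilizes almost surely, and it does so within $2^{2^{M-1}}$ rounds with probability at most $2^{-2^{M-1}}$. This is below $\delta/2$ for large $M$.

For (c), take a deterministic polynomial-space Turing machine with a binary tape that decides a PSPACE-complete language. On a given input it becomes a program of polynomial size. There is one bit per tape cell, and a constant number of instructions for each pair of control state and head position.

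For the first claim, let the program halt on acceptance and enter a cycle of skips on rejection. For the claim about two nodes, let it write its answer in a new bit and halt. The two nodes are that bit's positive literal and $p$.

For membership in PSPACE, the dynamics can be simulated in polynomial space with fair coins, accepting if an equilibrium is reached. Whether a polynomial-space probabilistic machine, with no time bound, accepts with probability greater than $1/2$ is decidable in deterministic polynomial space [2]. □

**Corollary 6.1.** *For every fixed $k\ge2$, and for the hedonic game with an unrestricted number of clusters, the non-convergence, time lower bound and PSPACE-hardness of Theorem 3.1 hold from a specified initial clustering. For fixed $k$, all $k$ clusters can be taken nonempty.*

*Proof.* Start from $z$, where (5) already applies. Moving to an empty cluster gives utility zero and is never an improvement. This settles the hedonic game.

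For fixed $k$, add $k-2$ disjoint edges, each forming its own cluster, and join their ends to $p$ and $q$. The diameter remains two. The new nodes, as well as $p$ and $q$, are adjacent to everyone else in their own clusters. They have the maximum utility, one, and never move. Every other node has utility zero in the new clusters, and its comparison of the two old clusters is unchanged. □

## 7 DISCUSSION

The fast convergence observed in [13] must come from properties of the graphs used there. With two clusters, the random start and the random subsets do not guarantee it, and no weighting of distances can restore it. In the worst case, the equilibrium distribution used to compare utilities is PSPACE-hard to predict.

Our examples have limitations. They are dense, and the constants depending on $\delta$ are very large. The bounds also concern exact equilibria: once the frame is at its targets, only a bounded number of nodes are unhappy at any time.

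Three questions remain. Does the process converge quickly if nodes ignore gains below a fixed constant? What is its worst case on graphs of bounded degree, where heavy nodes are unavailable? And do the lower bounds hold with high probability from a random start when $k\ge3$?
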